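# Uncertainty Quantification for Topological Treatment Effects over All Silhouette Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence bands for the topological average treatment effect (TATE) currently require the silhouette exponent $r$ to be fixed independently of the data used for inference. We determine the cost of removing this requirement. Suppose diagrams have at most $N$ bars, each of persistence at most $c$, and let $\pi$ be a known propensity score. Over all filtration scales and all $r\in[0,R]$, the minimax half-width of a simultaneous band is asymptotically
$$
\frac c4\sqrt{\frac{\Gamma}{n}\,\min\{\log R,\ \log\log N+\log\log R,\ 2\log\log N\}},\qquad \Gamma=E\frac1{\pi(X)\{1-\pi(X)\}},
$$
whenever the minimum diverges and is $o(n)$. For a random bar count $N$, we obtain the minimax rate for every law of $N$. Root-$n$ bands over $r\in[0,\infty]$ exist if and only if $\int_0^\infty P(\log\log N>s^2)^{1/2}\,ds<\infty$. Under this condition and the usual nuisance rates, a cross-fitted multiplier band with linear-smoother outcome fits covers all exponents at once. No condition on $N$ is needed for bounded exponent ranges, or for degree-zero Rips and alpha diagrams. The main tool bounds the length of the silhouette's path in $r$ by the entropy of its weights.

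## 1. Introduction

When the outcome of a study is an image or a point cloud, a treatment may change a few prominent features or a large number of faint ones. The power-weighted silhouette of Chazal et al. (2015) moves between these possibilities through an exponent $r$. Small exponents treat the bars of a persistence diagram almost equally, and large exponents retain only the longest. An analyst rarely knows beforehand which value will display an effect.

Existing theory nevertheless fixes the exponent. Kim and Lee (2026, Theorem 5.2) prove weak convergence of an augmented inverse-probability-weighted (AIPW) estimator of TATE at a given $r$. Their Remark 1 suggests comparing several candidate values. Souto and Diamantis (2026, Theorems 3–4 and Corollary 6) justify multiplier bands for TATE and its conditional version (CTATE), again at a given $r$. Their Section 5.3 warns that choosing $r$ afterwards destroys the guarantee, and their Theorem 13 treats individual prediction over a finite list of exponents. Their own experiments use values from $0.1$ to $5$.

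This raises a question: **how much wider must a band be if the analyst may look at every exponent?**

A smoothness argument does not settle it. The derivative of the silhouette in $r$ has no bound that holds for all diagrams, even on a compact range of exponents. A union bound over the bars would suggest a factor $\sqrt{\log N}$. The correct factor is $\sqrt{2\log\log N}$. Roughly, a group of shorter bars can outweigh a group of longer ones only by outnumbering it, so a diagram can change its dominant group only about $\log N$ times.

We give three main results.

1. Theorem 2 and Corollary 3 extend the unstudentized TATE and CTATE bands to the whole continuum of exponents.
2. Theorem 5 finds the minimax half-width, including its constant, jointly in the number of bars and the largest exponent.
3. Theorem 6 finds the minimax rate for an arbitrary law of the bar count. It shows that the tail condition in Theorem 2 cannot be weakened, for any estimator.

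The closest statistical precedent is the bandwidth-snooping correction of Armstrong and Kolesár (2018, Theorem 3.1). Their iterated logarithm involves a ratio of bandwidths and comes from a stationary Gaussian limit, whereas ours involves the size of a single observation. Balcan, Dick and White (2018, Lemma 3 and Theorem 4) learn the exponent of power-weighted sampling in clustering. They use monotonicity of the cumulative weights, as we do, and obtain a breakpoint count that is polynomial in the number of points. Recent inference for persistence diagrams handles tuning parameters through finite families or pilot samples (Bagchi et al., 2026a, Section 3; Bagchi et al., 2026b, Section 8.2; Han, Kim and Kim, 2026, Appendix E). We know of no earlier band or lower bound for silhouettes over a continuum of exponents.

Several tools are borrowed. The AIPW decomposition follows the two causal papers above and Chernozhukov et al. (2018). The Cauchy–Schwarz step in Proposition 1(b)–(c) is the one behind short cooling schedules (Štefankovič, Vempala and Vigoda, 2009, Lemma 4.3 of the arXiv version). The lower bound in Theorem 6 combines Assouad's method with the $\sum_j\sqrt{q_j}$ obstruction of the Borisov–Durst theorem (see Dudley, 1999).

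The results have limits. Theorem 2 is asymptotic at a fixed law and assumes linear-smoother outcome fits. The minimax upper bounds assume a known propensity. The constant in Theorem 5 describes a slowly approached limit, so in practice the multiplier quantile should be used. We report no experiments.

Section 2 sets up the problem, Section 3 constructs the bands, and Section 4 determines the optimal width. Section 5 concludes. The appendices contain notation, all proofs, and a summary of what is guaranteed.

## 2. Problem setup and estimands

Fix $0<\alpha<1/2$, a homology degree, a nondegenerate compact filtration interval $T$, and a persistence bound $c>0$. Put $h=c/2$.

### 2.1 Observed data and causal assumptions

The units $(X_i,A_i,D_i^0,D_i^1)$, $i\le n$, are i.i.d. Here $X_i$ lies in a standard Borel space, $A_i$ is a binary treatment, and $D_i^a$ is the diagram of the potential outcome under treatment $a$. We observe $O_i=(X_i,A_i,D_i)$ with $D_i=D_i^{A_i}$.

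We assume $(D^0,D^1)\perp A\mid X$, and that $\pi(x)=P(A=1\mid X=x)$ lies in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$. Write
$$
W(x,a)=\frac a{\pi(x)}-\frac{1-a}{1-\pi(x)},\qquad W=W(X,A).
$$
Then $EW=0$ and $\Gamma=EW^2=E\{W(X,1)-W(X,0)\}$.

### 2.2 The topological representation

A diagram $D$ is a finite multiset of bars $(b_j,b_j+\ell_j)$, ordered so that $c\ge\ell_1\ge\ell_2\ge\dots>0$. Its number of bars, with multiplicity, is $|D|$. Define
$$
\lambda_j(t)=\max\{0,\min(t-b_j,\,b_j+\ell_j-t)\},\qquad
p_j(r)=\frac{\ell_j^r}{\sum_i\ell_i^r},\qquad
\Phi_r(D)=\sum_jp_j(r)\lambda_j .
$$
The empty diagram has silhouette zero, and $\Phi_\infty$ is the limit as $r\to\infty$. Every silhouette is $1$-Lipschitz in $t$ and takes values in $[0,h]$.

For $2\le R\le\infty$, let $\Theta_R=[0,R]\times T$, a compact metrizable space, and let $\|\cdot\|_R$ be the supremum norm on it. For $\theta=(r,t)$ write $\Phi_\theta(D)=\Phi_r(D)(t)$. This is continuous in $\theta$, so the suprema below are measurable. Finally, put
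$$
\mathrm{LL}(m)=\log\log\max(m,e^e)\ge1 .
$$

### 2.3 Targets and AIPW estimation

Let $\mu_a(\theta,x)=E\{\Phi_\theta(D^a)\mid X=x\}$, computed from a regular conditional law. The CTATE and TATE surfaces are
$$
\tau(\theta,x)=\mu_1(\theta,x)-\mu_0(\theta,x),\qquad \psi(\theta)=E\,\tau(\theta,X).
$$
The AIPW score is
$$
\rho_\theta(O)=\tau(\theta,X)+W\{\Phi_\theta(D)-\mu_A(\theta,X)\}.
$$
Split the sample, independently of the data, into a fixed number of folds with positive limiting proportions. Let $\widehat\rho_i(\theta)$ be the score of unit $i$ with $(\pi,\mu_0,\mu_1)$ fitted outside its fold. Set $\widehat\psi=n^{-1}\sum_i\widehat\rho_i$.

## 3. Confidence bands over all exponents

We first measure how far one silhouette travels as $r$ varies. We then use this deterministic bound to calibrate bands.

### 3.1 The length of the exponent path

Let $H_k=\sum_{i\le k}1/i$, with $H_0=0$. Define
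$$
v_D(r)=\frac1h\int_0^r\|\partial_s\Phi_s(D)\|_\infty\,ds,\qquad
\Lambda_r(D)=\sum_jp_j(r)H_{j-1},\qquad
\mathrm{Ent}_r(D)=-\sum_jp_j(r)\log p_j(r).
$$
All three are zero for the empty diagram.

**Proposition 1 (Length of the exponent path).** *Let $D$ be nonempty.*

*(a) For $0\le r\le r'\le\infty$,*
$$
v_D(r')-v_D(r)\le\Lambda_r(D)-\Lambda_{r'}(D),\qquad 0\le\Lambda_r(D)\le\mathrm{Ent}_r(D)\le\log|D| .
$$

*(b) For $0\le r<\infty$, $\;v_D(r)\le1+\sqrt{r/2}$.*

*(c) For $1\le r<\infty$, $\;v_D(r)-v_D(1)\le\frac12\sqrt{\log|D|\,\log r}$.*

*(d) If all bars of $D$ have the same birth, then $v_D(\infty)\le2$.*

See Appendix B.1 for the proof. The quantity $\mathrm{Ent}_1(D)$ is the persistent entropy of the diagram (Chintakunta et al., 2015). By (a), the whole path from $r=1$ to $r=\infty$ has length at most $h\,\mathrm{Ent}_1(D)$.

For $2\le N\le\infty$ and $|D|\le N$, parts (a)–(c) give
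$$
v_D(R)\le2+L(N,R),\qquad L(N,R)=\min\Big\{\sqrt R,\ \sqrt{\log N\log R},\ \log N\Big\}.\tag{1}
$$

### 3.2 TATE: assumptions and a multiplier band

We say that a count $N$, or its law, satisfies the *iterated-logarithm condition* if
$$
\int_0^\infty P\{\mathrm{LL}(N)>s^2\}^{1/2}\,ds<\infty.\tag{2}
$$
By Markov's inequality, it suffices that $E\,\mathrm{LL}(N)^{1+\delta}<\infty$ for some $\delta>0$.

We use three assumptions. The last two apply to every fold.

**(U1)** At least one of the following holds:

- (i) $R<\infty$;
- (ii) almost surely, the bars within each potential diagram share one birth;
- (iii) both $|D^0|$ and $|D^1|$ satisfy (2).

**(U2)** The fitted propensity lies in $[\epsilon,1-\epsilon]$. The outcome fits have the form
$$
\widehat\mu_a(\theta,x)=\sum_i\omega_i(x)\Phi_\theta(D_i),\qquad \sum_i|\omega_i(x)|\le B,
$$
where the sums run over training units in arm $a$ and $B$ is a constant. The weights are measurable functions of $x$ and the training data, and do not depend on $\theta$. If only case (iii) of (U1) applies, we also require, for an independent $X$ and all $m$,
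$$
E\sum_i|\omega_i(X)|\,\mathbf 1\{|D_i|>m\}\le B\,P(|D^a|>m).\tag{3}
$$

**(U3)** The errors $e_\pi=\|\widehat\pi-\pi\|_{P_X,2}$ and $e_\mu=\max_a\sup_{\theta\in\Theta_R}\|\widehat\mu_a(\theta,\cdot)-\mu_a(\theta,\cdot)\|_{P_X,2}$ are $o_p(1)$, and $e_\pi e_\mu=o_p(n^{-1/2})$.

Case (ii) covers degree-zero Rips and alpha diagrams. Linear smoothers are the fits of Kim and Lee (2026, Example 5.1). Condition (3) holds if $\int|\omega_i|\,dP_X\le B/n$ for all $i$. It also holds if the weights depend only on covariates and treatments and satisfy the inequality of Stone (1977), namely $E\sum_i|\omega_i(X)|f(X_i)\le B\,Ef(X)$ for $f\ge0$. To see this, take $f(x)=P(|D^a|>m\mid X=x)$.

Let $g_1,\dots,g_n$ be independent standard normal multipliers, and put
$$
G_n^\#=n^{-1/2}\sum_ig_i(\widehat\rho_i-\widehat\psi).
$$
Let $\widehat q$ be the $(1-\alpha)$ quantile of $\|G_n^\#\|_R$ given the data.

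**Theorem 2 (TATE band over all exponents).** *Under (U1)–(U3), $\sqrt n(\widehat\psi-\psi)$ converges weakly in $C(\Theta_R)$ to a centered Gaussian process $G$ with the covariance of $\rho_\theta(O)$. Given the data, $G_n^\#$ converges weakly to $G$ in probability. If the distribution function of $\|G\|_R$ is continuous and strictly increasing near its $(1-\alpha)$ quantile, then $\widehat q=O_p(1)$ and*
$$
P\Big\{|\widehat\psi(r,t)-\psi(r,t)|\le\widehat q/\sqrt n\ \text{ for all }r\in[0,R],\ t\in T\Big\}\to1-\alpha .
$$

Appendix B.3 contains the proof. As a consequence, for any data-dependent $\widehat r\in[0,R]$, the slice of the band at $\widehat r$ covers $\psi(\widehat r,\cdot)$ with limiting probability at least $1-\alpha$.

### 3.3 CTATE at a fixed covariate value

We use pseudo-outcome regression as in Semenova and Chernozhukov (2021) and Souto and Diamantis (2026, Corollary 6). Let $\mathbf b(x)$ be a bounded basis of fixed dimension, with $\Sigma=E\,\mathbf b(X)\mathbf b(X)^\top$ invertible. Write $\mathbf b_i=\mathbf b(X_i)$ and $\Sigma_n=n^{-1}\sum_i\mathbf b_i\mathbf b_i^\top$. On the event that $\Sigma_n$ is invertible, whose probability tends to one, set $\widehat{\boldsymbol\beta}=\Sigma_n^{-1}n^{-1}\sum_i\mathbf b_i\widehat\rho_i$.

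**Corollary 3 (CTATE band over all exponents).** *Assume (U1)–(U3). Suppose $\tau(\theta,\cdot)=\mathbf b(\cdot)^\top\boldsymbol\beta(\theta)$ for all $\theta$, both $P_X$-almost everywhere and at a fixed point $x$. Then the conclusions of Theorem 2 hold for the target $\tau(\cdot,x)$, the estimator $\mathbf b(x)^\top\widehat{\boldsymbol\beta}$, and the process*
$$
G_n^\#=\mathbf b(x)^\top\Sigma_n^{-1}n^{-1/2}\sum_ig_i\mathbf b_i(\widehat\rho_i-\mathbf b_i^\top\widehat{\boldsymbol\beta}).
$$
*The limit $G$ now has the covariance of $\zeta_\theta=\mathbf b(x)^\top\Sigma^{-1}\mathbf b(X)\{\rho_\theta-\mathbf b(X)^\top\boldsymbol\beta(\theta)\}$.*

This is proved together with Theorem 2.

### 3.4 From a grid to all exponents

Under (U2), the estimator and each multiplier draw have the form $F_r=\sum_ic_i\Phi_r(D_i)$, with computable coefficients that do not depend on $(r,t)$. Put $\bar\Lambda(r)=\sum_i|c_i|\Lambda_r(D_i)$. By Proposition 1(a), this continuous function is nonincreasing and
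$$
\|F_r-F_{r'}\|_\infty\le h\,|\bar\Lambda(r)-\bar\Lambda(r')| .
$$
A grid of $1+\lceil h\bar\Lambda(0)/\delta\rceil$ exponents, equally spaced in $\bar\Lambda$, therefore determines $F$ on all of $[0,\infty]$ to within $\delta$. For given coefficients, this grid grows only logarithmically with the number of bars.

## 4. Optimal width

We now fix the covariate law and the propensity, and treat both as known. For a class $\mathcal P$ of laws satisfying Section 2.1 with this design, the minimax half-width is
$$
w_n(\mathcal P,R)=\inf\Big\{w:\ \text{some estimator }\widetilde\psi\text{ has }\inf_{P\in\mathcal P}P(\|\widetilde\psi-\psi\|_R\le w)\ge1-\alpha\Big\}.
$$
The upper bounds below are attained by the centered inverse-probability-weighted estimator
$$
\bar\psi(\theta)=\frac1n\sum_iW_i\{\Phi_\theta(D_i)-h/2\}.
$$
The lower bounds use a single scale $t_0\in T$ and only finite exponents $r\ge1$. They apply a fortiori when the propensity is unknown.

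### 4.1 Diagrams that store many signs

The next lemma encodes a sign vector in a diagram, so that raising the exponent reads the signs one after another.

**Lemma 4 (Encoding signs).** *Let $0<\eta<1/4$, $0<\gamma\le1$ and $t_0\in T$. Put*
$$
\kappa=3\log(3/\eta),\qquad r_i=\frac{\kappa}{\eta\gamma^2}\,e^{2\gamma(i-1)} .
$$
*Partition $\{1,\dots,M\}$ into consecutive blocks $\mathcal B_1,\dots,\mathcal B_m$. There are diagrams $D(z)$, $z\in\{-1,1\}^m$, each with at most $\exp(\kappa m/\gamma)$ bars, and numbers $a_{ij}\ge0$, such that*
$$
\Phi_{r_i}(D(z))(t_0)=\sum_ja_{ij}\frac{1+z_j}2,\qquad
a_{ij}-\sum_{j'\ne j}a_{ij'}\ge(1-3\eta)h\quad\text{for }i\in\mathcal B_j .
$$

The construction is in Appendix B.4.

These diagrams arise from ordinary images. Given any bars $(b_j,d_j)$, sorted by increasing death, take the one-row image with pixel values $b_0,d_1,b_1,d_2,b_2,\dots$, where $b_0<\min_{j\ge1}b_j$. In the sublevel filtration, pixel $b_j$ is isolated until level $d_j$, when it joins the component of $b_0$. The finite degree-zero bars are thus exactly the given ones.

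### 4.2 A bounded number of bars

Let $\mathcal P(N)$ consist of the laws with $|D^0|,|D^1|\le N$. The value $N=\infty$ means that no bound is imposed.

**Theorem 5 (Exact minimax half-width).** *Suppose $L_n=L(N_n,R_n)\to\infty$ and $\log L_n=o(n)$. Put*
$$
w_n^*=\frac c4\sqrt{\frac{2\Gamma\log L_n}{n}} .
$$
*For every $\xi\in(0,1)$,*
$$
\sup_{P\in\mathcal P(N_n)}P\{\|\bar\psi-\psi\|_{R_n}>(1+\xi)w_n^*\}\to0,\tag{4}
$$
$$
\sup_{\widetilde\psi}\ \inf_{P\in\mathcal P(N_n)}P\{\|\widetilde\psi-\psi\|_{R_n}\le(1-\xi)w_n^*\}\to0.\tag{5}
$$
*In particular, $w_n(\mathcal P(N_n),R_n)/w_n^*\to1$.*

The proof occupies Appendix B.5. There are three regimes.

| Largest exponent | Asymptotic half-width, in units of $\frac c4\sqrt{\Gamma/n}$ |
|---|---|
| $R\le\log N$ | $\sqrt{\log R}$ |
| $\log N\le R\le N$ | $\sqrt{\log\log N+\log\log R}$ |
| $N\le R\le\infty$ | $\sqrt{2\log\log N}$ |

Extending the range from $R=\log N$ to $R=\infty$ thus costs only a factor $\sqrt2$.

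Bands of variable or random width do not escape the bound. Apply (5) to the midpoint of any band with coverage $1-\alpha$ over $\mathcal P(N_n)$. Under some law in the class, its largest half-width then exceeds $(1-\xi)w_n^*$ with probability at least $1-\alpha-o(1)$.

### 4.3 A random number of bars

Let $\nu$ be a law on the positive integers. Let $\mathcal P(\nu)$ consist of the laws under which $|D^0|$ and $|D^1|$ are each stochastically dominated by $\nu$. Put
$$
\nu_k=\nu\{m:2^k\le\mathrm{LL}(m)<2^{k+1}\},\qquad
S_n(\nu)=\sum_{k\ge0}\min\Big\{\nu_k,\sqrt{2^k\nu_k/n}\Big\}.
$$

**Theorem 6 (Minimax rate and the root-$n$ boundary).**

*(a) There is $C=C(c,T,\epsilon,\alpha)$ such that, for all $n$ and $\nu$,*
$$
C^{-1}S_n(\nu)\le w_n(\mathcal P(\nu),\infty)\le C\,S_n(\nu).
$$

*(b) If $\nu$ satisfies (2), then $w_n(\mathcal P(\nu),\infty)\asymp n^{-1/2}$. Otherwise $\sqrt n\,w_n(\mathcal P(\nu),\infty)\to\infty$.*

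*(c) If $\nu$ violates (2), there is a single law in $\mathcal P(\nu)$, with $D^0=D^1$, under which the oracle AIPW estimator satisfies*
$$
\sqrt n\,\sup_{\theta\in\Theta_\infty}\Big|\frac1n\sum_i\rho_\theta(O_i)-\psi(\theta)\Big|\to\infty\quad\text{in probability}.
$$

See Appendix B.6 for the proof. For example, if $\nu_k\asymp2^{-ak}$, the rate is $n^{-1/2}$ for $a>1$, $n^{-1/2}\log n$ for $a=1$, and $n^{-a/(1+a)}$ for $0<a<1$.

Under the law in (c), the diagrams are finite, the silhouettes are uniformly bounded, and a functional central limit theorem holds at each exponent. These properties therefore do not suffice for root-$n$ inference over all exponents.

## 5. Conclusion

The silhouette exponent can be chosen after seeing the data, provided the multiplier supremum is taken over the exponent as well as the scale. The resulting band has root-$n$ width under a very weak tail condition on the number of bars, and that condition is sharp. With at most $N$ bars, the worst-case critical value grows like $\sqrt{2\log\log N}$.

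Three questions remain: the second-order term in Theorem 5, outcome learners that are not linear smoothers, and the joint choice of the exponent and a persistence threshold.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $c$, $h=c/2$ | Bounds on persistence and on tent height |
| $W$, $\Gamma$ | Signed inverse-propensity weight and its second moment |
| $v_D(r)$ | Length of the exponent path up to $r$, divided by $h$ |
| $L(N,R)$ | Length bound in (1) |
| $\mathrm{LL}$ | Iterated logarithm, truncated below at one |
| $\mathbb G_n$ | Empirical process $\sqrt n(P_n-P)$ |

The constant $C$ may change between lines. It depends only on $c,T,\epsilon,\alpha$ and, in Appendix B.3, on $B$ and the regression basis and design.

## Appendix B. Deferred statements and proofs

### B.1 The exponent path

*Proof of Proposition 1.* Let $J$ be a random index with law $p(r)$. Expectations in this proof refer to $J$. For any $f$ we have $\partial_rEf(J)=\mathrm{Cov}(\log\ell_J,f(J))$. In particular,
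$$
\partial_r\Phi_r(D)(t)=\mathrm{Cov}(\log\ell_J,\lambda_J(t)).
$$

(a) Write $\log\ell_J=\log\ell_{|D|}+\sum_{k<|D|}s_k\mathbf 1\{J\le k\}$, where $s_k=\log(\ell_k/\ell_{k+1})\ge0$. With $P_k=P(J\le k)$,
$$
\partial_rEf(J)=\sum_{k<|D|}s_kP_k(1-P_k)\big[E\{f(J)\mid J\le k\}-E\{f(J)\mid J>k\}\big].
$$
For $f(J)=\lambda_J(t)$, each bracket has absolute value at most $h$.

For $f(J)=H_{J-1}$, each bracket is at most $-1$. Indeed, $E(H_{J-1}\mid J>k)\ge H_k$. Since $p_j$ is nonincreasing and $H_{j-1}$ is increasing, Chebyshev's sum inequality gives
$$
E(H_{J-1}\mid J\le k)\le\frac1k\sum_{j\le k}H_{j-1}=H_k-1 .
$$
Hence $\|\partial_r\Phi_r\|_\infty\le-h\,\partial_r\Lambda_r$, and integration proves the first claim.

A nonincreasing probability vector is a mixture of the uniform laws on the sets $\{1,\dots,k\}$. For such a uniform law, $\Lambda=H_k-1\le\log k$, which is its entropy. Since $\Lambda$ is linear and entropy is concave, $\Lambda_r\le\mathrm{Ent}_r\le\log|D|$.

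(b) Put $U=\ell_J/c\le1$, $Y=\log U-E\log U$, and $m(r)=EU$. Because $Ue^{-Y}$ is constant and $EY=0$,
$$
m'=E(UY)=E\{U(1-e^{-Y})Y\}.
$$
The last integrand is nonnegative, so $E(UY_-)\le E(UY_+)$. As $0\le\lambda_J\le hU$, it follows that $\|\partial_r\Phi_r\|_\infty\le h\,E(UY_+)$.

Let $Z=Y_+^2/(1+Y_+)$. The inequality $1-e^{-y}\ge y/(1+y)$ for $y\ge0$ gives $E(UZ)\le m'$. Also $Y_+-Z=Y_+/(1+Y_+)\le\sqrt Z$. By Cauchy–Schwarz,
$$
E(UY_+)\le m'+\sqrt{mm'} .
$$
Finally, $\int_0^rm'\le1$ and $\int_0^r\sqrt{mm'}\le(r\int_0^rmm')^{1/2}\le\sqrt{r/2}$.

(c) Let $V(r)=\mathrm{Var}(\log\ell_J)$. Then $\|\partial_r\Phi_r\|_\infty\le\frac h2\sqrt{V(r)}$ and $\partial_r\mathrm{Ent}_r=-rV(r)$. Therefore
$$
\int_1^r\sqrt{V(s)}\,ds\le\Big(\int_1^rsV(s)\,ds\Big)^{1/2}\Big(\int_1^r\frac{ds}s\Big)^{1/2}\le\sqrt{\log|D|\,\log r}.
$$

(d) With a common birth, both $\lambda_J(t)$ and $\ell_J-\lambda_J(t)$ are nondecreasing functions of $\ell_J$. Both have nonnegative covariance with $\log\ell_J$. Thus $0\le\partial_r\Phi_r(D)(t)\le\partial_rE\ell_J$, and the right side integrates to at most $c=2h$. ∎

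### B.2 Covers and a maximal inequality

For a closed rectangle $S\subset\Theta_R$, write $\mathrm{osc}_Sf=\sup_{\theta,\theta'\in S}|f_\theta-f_{\theta'}|$. Let $Q$ be a law on diagrams and $0<u\le1$. Define $m_Q(u)$ as the least number of closed rectangles covering $\Theta_R$ such that each satisfies
$$
\|\mathrm{osc}_S\Phi\|_{Q,2}^2\le5h^2u^2 .
$$
For $0<\delta\le1$, put $\mathcal J_Q(\delta)=\int_0^\delta\sqrt{1+\log m_Q(u)}\,du$.

**Lemma 7 (Covers).** *If $V\ge1$ and $Q\{v_D(R)>V\}\le u^2$, then $m_Q(u)\le CVu^{-3}$. Consequently,*
$$
\mathcal J_Q(\delta)\le C\delta\sqrt{\log(eV/\delta)}\qquad\text{if }v_D(R)\le V\text{ almost surely under }Q.\tag{6}
$$
*For every $Q$,*
$$
\mathcal J_Q(\delta)\le C\delta\sqrt{\log(e/\delta)}+\int_0^\infty\min\big[\delta,\ Q\{\mathrm{LL}(|D|)>s^2\}^{1/2}\big]\,ds.\tag{7}
$$

*Proof.* The function $r\mapsto\int v_D(r)\mathbf 1\{v_D(R)\le V\}\,dQ$ is continuous, nondecreasing, and bounded by $V$. Cut $[0,R]$ into at most $\lceil V/u^2\rceil$ intervals on which it increases by at most $u^2$. Cut $T$ into at most $C/u$ intervals of length at most $hu$.

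Consider a product rectangle $S$ with exponent interval $[r,r']$. Then $\mathrm{osc}_S\Phi\le h\min\{1,v_D(r')-v_D(r)\}+hu$, so
$$
(\mathrm{osc}_S\Phi)^2\le2h^2\{v_D(r')-v_D(r)\}+2h^2u^2 .
$$
Use this bound on $\{v_D(R)\le V\}$ and the bound $h^2$ elsewhere. The integral is at most $5h^2u^2$. This proves the first claim, and (6) follows by integration.

For (7), let $y(u)=\inf\{y:Q\{\mathrm{LL}(|D|)>y\}\le u^2\}$ for $u<1$. By Proposition 1(a), we may take $V=e^{y(u)}$. Hence
$$
\sqrt{1+\log m_Q(u)}\le C\sqrt{\log(e/u)}+\sqrt{y(u)} .
$$
Now $y(u)>s^2$ holds exactly when $u^2<Q\{\mathrm{LL}(|D|)>s^2\}$. By Fubini's theorem, $\int_0^\delta\sqrt{y(u)}\,du$ equals the last integral in (7). ∎

Call a class $\{f_\theta\}$ of measurable functions, continuous in $\theta$, *$(Q,\chi)$-dominated* if
$$
\|\mathrm{osc}_Sf\|_{P,2}\le\chi\,\|\mathrm{osc}_S\Phi\|_{Q,2}\quad\text{for every closed rectangle }S.
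$$

**Lemma 8 (Maximal inequality).** *Let $\{f_\theta\}$ be $(Q,\chi)$-dominated, with an envelope $F$ such that $PF^3<\infty$. Suppose $\mathcal J_Q(1)<\infty$. Then the class is Donsker. If moreover $\|f_\theta\|_{P,2}<5h\chi\delta$ for all $\theta$, then*
$$
E\sup_\theta|\mathbb G_nf_\theta|\le C\Big\{\chi\mathcal J_Q(\delta)+\frac{PF^3\,\mathcal J_Q(\delta)^2}{\chi^2\delta^4\sqrt n}\Big\}.\tag{8}
$$
*Without the norm condition, the same bound holds for $E\max_S\sup_{\theta\in S}|\mathbb G_n(f_\theta-f_{\theta_S})|$. Here $S$ ranges over a cover attaining $m_Q(\delta)$, and $\theta_S\in S$ is fixed.*

*Proof.* Let $\mathcal N(\cdot)$ denote $L^2(P)$ bracketing numbers. The brackets $f_{\theta_S}\pm\mathrm{osc}_Sf$ show that $\mathcal N(5h\chi u)\le m_Q(u)$. A class with a finite bracketing entropy integral is Donsker (van der Vaart, 1998, Theorem 19.5).

By Lemma 19.34 of the same book, a class with envelope $F$ and all $L^2(P)$ norms below $d$ satisfies
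$$
E\sup|\mathbb G_nf|\le C\int_0^d\sqrt{1+\log\mathcal N(x)}\,dx+C\sqrt n\,P\Big[F\,\mathbf 1\Big\{F>\frac{d\sqrt n}{\sqrt{1+\log\mathcal N(d)}}\Big\}\Big].
$$
The last term is at most $C\,PF^3\{1+\log\mathcal N(d)\}/(d^2\sqrt n)$. Take $d=5h\chi\delta$ and use $1+\log m_Q(\delta)\le\mathcal J_Q(\delta)^2/\delta^2$. This gives (8).

The increments $f_\theta-f_{\theta_S}$ have envelope $2F$ and norms at most $\sqrt5\,h\chi\delta<d$. For $u\le\delta$, their bracketing number at $5h\chi u$ is at most $m_Q(\delta)m_Q(u)\le m_Q(u)^2$. The same argument applies to them. ∎

### B.3 The multiplier bands

*Proof of Theorem 2 and Corollary 3.* We treat the target $\mathbf b(x)^\top\boldsymbol\beta(\theta)$ with $\boldsymbol\beta(\theta)=\Sigma^{-1}E\{\mathbf b(X)\rho_\theta\}$. It equals $\psi$ when $\mathbf b\equiv1$, and it equals $\tau(\cdot,x)$ under the model of Corollary 3.

*Step 1: the oracle class.* Let $Q_0$ be the average of the laws of $D^0$ and $D^1$. Then $\mathcal J_{Q_0}(1)<\infty$. In cases (i) and (ii) of (U1), this follows from (6) and Proposition 1(b) or (d). In case (iii), it follows from (7).

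Put $\varepsilon_\theta=\rho_\theta-\mathbf b(X)^\top\boldsymbol\beta(\theta)$. The coordinates of $\mathbf b(X)\varepsilon_\theta$ are bounded and centered. By conditional Jensen's inequality they are $(Q_0,C)$-dominated. By Lemma 8, these coordinates and $\{\zeta_\theta\}$ form Donsker classes.

*Step 2: the fitted class.* Fix a fold and condition on its training data. Let $\Delta_\theta$ be the fitted score minus $\rho_\theta$. It is bounded, and subtracting the two score formulas gives
$$
\sup_\theta\|\Delta_\theta\|_{P,2}\le C(e_\pi+e_\mu)=o_p(1).
$$

Let $\widehat Q_a$ put mass $\int|\omega_i|\,dP_X$ on each training diagram $D_i$ of arm $a$. Let $Q$ be the normalized sum of $2Q_0$, $\widehat Q_0$ and $\widehat Q_1$. The normalizing constant lies in $[2,2+2B]$. By Cauchy–Schwarz,
$$
\{\mathrm{osc}_S\widehat\mu_a(\cdot,x)\}^2\le B\sum_i|\omega_i(x)|\{\mathrm{osc}_S\Phi(D_i)\}^2 .
$$
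Let $U$ be a coordinate of $\mathbf b(X)$ or of $g\,\mathbf b(X)$, where $g$ is an independent standard normal variable. Then $\{U\Delta_\theta\}$ is $(Q,C)$-dominated, with envelope $C(1+|g|)$.

We claim that
$$
\lim_{\delta\downarrow0}\ \sup_nE\,\mathcal J_Q(\delta)=0,\tag{9}
$$
where the expectation is over the training data. In cases (i) and (ii), this is immediate from (6). In case (iii), condition (3) gives
$$
E\,Q\{\mathrm{LL}(|D|)>s^2\}\le C\,Q_0\{\mathrm{LL}(|D|)>s^2\}.
$$
The map $y\mapsto\min(\delta,\sqrt y)$ is concave and nondecreasing. So (9) follows from (7), Jensen's inequality, and dominated convergence using (2).

For fixed $\delta$, the norm condition of Lemma 8 holds with probability tending to one. On that event, the conditional expected supremum of the fold's empirical process over $\{U\Delta_\theta\}$ is at most $C\mathcal J_Q(\delta)+O_p(n^{-1/2})$. Letting $n\to\infty$ and then $\delta\downarrow0$ shows that this supremum is $o_p(1)$.

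If $U$ contains the factor $g$, then $P(U\Delta_\theta)=0$. Otherwise we use the standard identity
$$
E(\Delta_\theta\mid X)=(\widehat\pi-\pi)\Big\{\frac{\widehat\mu_1-\mu_1}{\widehat\pi}+\frac{\widehat\mu_0-\mu_0}{1-\widehat\pi}\Big\},
$$
which gives $\sup_\theta|P(U\Delta_\theta)|\le Ce_\pi e_\mu=o_p(n^{-1/2})$. Summing over the folds,
$$
\Big\|n^{-1/2}\sum_iU_i\Delta_i\Big\|_R=o_p(1).\tag{10}
$$

*Step 3: calibration.* We have
$$
\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)=\Sigma_n^{-1}n^{-1/2}\sum_i\mathbf b_i(\varepsilon_i+\Delta_i).
$$
By Step 1 and (10), this is uniformly $O_p(1)$, and $\sqrt n\,\mathbf b(x)^\top(\widehat{\boldsymbol\beta}-\boldsymbol\beta)=\mathbb G_n\zeta+o_p(1)$ uniformly in $\theta$. All paths are continuous, so weak convergence holds in $C(\Theta_R)$. Similarly,
$$
G_n^\#=\mathbf b(x)^\top\Sigma_n^{-1}n^{-1/2}\sum_ig_i\mathbf b_i\{\varepsilon_i+\Delta_i-\mathbf b_i^\top(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\}.
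$$

For a centered Donsker class, the Gaussian multiplier process converges conditionally, in probability, to the limit of the empirical process (van der Vaart and Wellner, 1996, Theorem 2.9.6). Apply this to the classes of Step 1. The $\Delta_i$ term is $o_p(1)$ by (10). The last term is $o_p(1)$ because $n^{-1/2}\sum_ig_i\mathbf b_i\mathbf b_i^\top=O_p(1)$.

Hence $G_n^\#=n^{-1/2}\sum_ig_i\zeta(O_i)+o_p(1)$, which converges conditionally to $G$. Under the quantile condition, $\widehat q$ converges in probability to the $(1-\alpha)$ quantile of $\|G\|_R$. The coverage statement follows. ∎

### B.4 Encoding signs

*Proof of Lemma 4.* Let $q=\lceil(3/\eta)^{2/\gamma}\rceil$, so that $\log q\le\kappa/\gamma$ and $q^{-\gamma/2}\le\eta/3$. For $j<m$, put $u_j=e^\gamma r_{\max\mathcal B_j}$. Define lengths $l_m=c$ and $l_j=l_{j+1}q^{-1/u_j}$. Then
$$
\log\frac c{l_1}=\log q\sum_{j<m}\frac1{u_j}\le\frac\kappa\gamma\cdot\frac1{2r_1\sinh\gamma}\le\eta ,
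$$
so every length lies in $[ce^{-\eta},c]$.

Group $j$ of $D(z)$ consists of $q^{m-j}$ copies of one bar. That bar is $(t_0-l_j/2,\,t_0+l_j/2)$ if $z_j=1$, and $(t_0,\,t_0+l_j)$ if $z_j=-1$. Its tent at $t_0$ equals $(l_j/2)(1+z_j)/2$. The total number of bars is at most $q^m\le\exp(\kappa m/\gamma)$.

Let $\varpi_j(r)$ be the share of group $j$ in the total weight. It does not depend on $z$, and
$$
\varpi_{j+1}(r)/\varpi_j(r)=q^{\,r/u_j-1}.
$$
Take $i\in\mathcal B_j$ and evaluate at $r_i$.

- For $j'<j$ we have $r_i\ge e^\gamma u_{j'}$, so $\varpi_{j'+1}/\varpi_{j'}\ge q^{\gamma}\ge3/\eta$.
- For $j\le j'<m$ we have $r_i\le e^{-\gamma}u_{j'}$. Since $1-e^{-\gamma}\ge\gamma/2$, we get $\varpi_{j'+1}/\varpi_{j'}\le\eta/3$.

The groups other than $j$ therefore have total share at most $2(\eta/3)/(1-\eta/3)\le\eta$. Set $a_{ij}=\varpi_j(r_i)\,l_j/2$. For $i\in\mathcal B_j$,
$$
a_{ij}-\sum_{j'\ne j}a_{ij'}\ge h\{(1-\eta)e^{-\eta}-\eta\}\ge(1-3\eta)h. \qquad∎
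$$

### B.5 The exact half-width

*Proof of Theorem 5.* We drop the subscript $n$ from $L,N,R,w^*$. Put $\sigma^2=\Gamma h^2/4$, so that $w^*=\sigma\sqrt{2\log L/n}\to0$.

*Upper bound.* The functions $f_\theta=W\{\Phi_\theta(D)-h/2\}$ are bounded, have mean $\psi(\theta)$, and satisfy $Pf_\theta^2\le\sigma^2$. They are $(Q_0,C)$-dominated, with $Q_0$ as in Appendix B.3.

Fix $\delta\in(0,1)$. By (1) and Lemma 7, a cover attaining $m_{Q_0}(\delta)$ has at most $CL\delta^{-3}$ rectangles. With $w=(1+\xi/2)w^*$, Bernstein's inequality gives
$$
P\Big\{\max_S|(P_n-P)f_{\theta_S}|>w\Big\}\le CL\delta^{-3}\exp\Big(-\frac{nw^2}{2\sigma^2+Cw}\Big)=C\delta^{-3}L^{1-(1+\xi/2)^2+o(1)}\to0 .
$$
By (6) and the last part of Lemma 8,
$$
E\max_S\sup_{\theta\in S}|(P_n-P)(f_\theta-f_{\theta_S})|\le C\delta\sqrt{\frac{\log(CL/\delta)}n}+\frac{C\log(CL/\delta)}{\delta^2n}\le\{C\delta+o(1)\}\,w^* .
$$
Both bounds are uniform over $\mathcal P(N)$. By Markov's inequality, the limit superior in (4) is at most $C\delta/\xi$. Let $\delta\downarrow0$.

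*Lower bound: the diagrams.* Choose $\eta\in(0,1/4)$ with $(1-3\eta)(1-\eta)>1-\xi$. Apply Lemma 4 with singleton blocks and
$$
M=\lfloor L^{1-\eta}\rfloor,\qquad\gamma=\max\{1/M,\ \kappa M/\log N\}.
$$
Since $M\le L^{-\eta}\log N$, we have $\gamma\le1$ for large $n$. The number of bars is at most $\exp(\kappa M/\gamma)\le N$.

We also need $r_M\le R$. For finite $R$, the bounds $L^2\le R$ and $L^2\le\log N\log R$ give
$$
\log r_M\le\log\frac\kappa\eta+2\log M+2+\frac{2\kappa M^2}{\log N}\le\log\frac\kappa\eta+2+(1-\eta+2\kappa L^{-2\eta})\log R .
$$
This is at most $\log R$ for large $n$, because $R\ge L^2\to\infty$.

*Lower bound: the laws.* Put
$$
\beta=\sqrt{\frac{2(1-\eta)\log M}{n\Gamma}}\to0 .
$$
For $\vartheta\in\{-1,1\}^M$, let $D^a=D(Z^a)$. Given $X$, the signs $Z_j^a$ are independent of each other and of $A$, with means $\beta\vartheta_jW(X,a)$. The effect is $\psi_\vartheta(r_i,t_0)=\frac12\beta\Gamma\sum_ja_{ij}\vartheta_j$. For large $n$ and every $i$,
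$$
\vartheta_i\,\psi_\vartheta(r_i,t_0)\ge\tfrac12\beta\Gamma(1-3\eta)h=\{(1-3\eta)(1-\eta)+o(1)\}\,w^*>(1-\xi)w^* .
$$
An estimator with error at most $(1-\xi)w^*$ therefore recovers every sign $\vartheta_i$.

*Lower bound: recovery fails.* Give $\vartheta$ the uniform prior, and let the statistician see the vectors $Z^A$. Condition on all covariates and treatments. The $M$ coordinates are then independent testing problems with a common Bayes error $\mathsf e$. The best probability of recovering all signs is $(1-\mathsf e)^M$.

With $Z_1,\dots,Z_n$ denoting independent fair signs,
$$
\mathsf e=\tfrac12\,E_Z\min_\pm\prod_{i\le n}(1\pm\beta W_iZ_i).
$$
Put $s^2=\sum_iW_i^2$, and note that $E_Z|\sum_iW_iZ_i|\le s$. For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2/2-|x|^3$. Jensen's inequality now yields
$$
\mathsf e\ge\tfrac12\exp\{-\beta s-\tfrac12\beta^2s^2(1+2\beta/\epsilon)\}.
$$
Since $s^2/(n\Gamma)\to1$ in probability, $\mathsf e\ge M^{-(1-\eta)+o_p(1)}$. Hence $E(1-\mathsf e)^M\to0$. The infimum over $P$ in (5) is at most the prior average, which proves (5). ∎

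### B.6 The minimax rate

*Proof of Theorem 6(a), upper bound.* Enlarge the probability space so that each unit carries variables $N^0,N^1$, each with law $\nu$ and with $N^a\ge|D^a|$. Let $\mathcal E_{a,k}=\{2^k\le\mathrm{LL}(N^a)<2^{k+1}\}$. Decompose
$$
W\Phi_\theta(D)=\sum_{a,k}f_\theta^{a,k},\qquad f_\theta^{a,k}=\mathbf 1\{A=a\}\,\mathbf 1_{\mathcal E_{a,k}}\,W\,\Phi_\theta(D^a).
$$
Fix $(a,k)$ with $\nu_k>0$, and let $Q$ be the law of $D^a$ given $\mathcal E_{a,k}$. The class $\{f_\theta^{a,k}\}$ is $(Q,\sqrt{\nu_k}/\epsilon)$-dominated, with envelope $(h/\epsilon)\mathbf 1_{\mathcal E_{a,k}}$.

By Proposition 1(a), (6) applies with $V=\exp(2^{k+1})$, so $\mathcal J_Q(1)\le C2^{k/2}$. Inequality (8) with $\delta=1$ gives
$$
E\sup_\theta|(P_n-P)f_\theta^{a,k}|\le C\Big(\sqrt{2^k\nu_k/n}+2^k/n\Big).
$$
The envelope also bounds the left side by $C\nu_k$. Use the first bound when $2^k\le n\nu_k$ and the second otherwise. The sum over $(a,k)$ is at most $CS_n(\nu)$.

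The centering in $\bar\psi$ adds at most $\frac h2\sqrt{\Gamma/n}$ to the expected error, and $S_n(\nu)\ge\sum_k\nu_k/\sqrt n=n^{-1/2}$. Markov's inequality finishes the upper bound.

*A construction for the lower bounds.* Take $\eta=1/10$ and $\gamma=1$ in Lemma 4, so that $\kappa=3\log30$. For $k\ge2$, let
$$
\mathcal I_k=\{2^{k-2}+1,\dots,2^{k-1}\},\qquad q_j=\nu_k/2^{k-2}\quad(j\in\mathcal I_k).
$$
Put $q_0=\nu_0+\nu_1$.

Fix $k_1\ge2$, and let $M=2^{2^{k_1-1}}$ and $\mathcal I=\{0\}\cup\mathcal I_2\cup\dots\cup\mathcal I_{k_1}$. For $i\le M$, write $i-1$ with $2^{k_1-1}$ binary digits. Let $s_j(i)\in\{-1,1\}$ encode the $j$th most significant digit, and put $s_0\equiv1$. Then $s_j$ is constant on each of $2^j$ consecutive blocks.

Apply Lemma 4 to these blocks. Let $D_{j,+1}$ and $D_{j,-1}$ be the diagrams encoding the block values of $s_j$ and $-s_j$. Their difference
$$
\Psi_j(i)=\Phi_{r_i}(D_{j,+1})(t_0)-\Phi_{r_i}(D_{j,-1})(t_0)
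$$
satisfies $s_j(i)\Psi_j(i)\ge h/2$. Every digit pattern occurs for some $i$. Given real numbers $x_j$, we can therefore choose $i$ so that all terms $x_js_j(i)$ have one sign. Thus
$$
\max_{i\le M}\Big|\sum_{j\in\mathcal I}x_j\Psi_j(i)\Big|\ge\frac h2\sum_{j\in\mathcal I}|x_j|.\tag{11}
$$

The diagrams $D_{0,\pm1}$ have one bar. For $j\in\mathcal I_k$,
$$
|D_{j,\pm1}|\le\exp(\kappa2^j)\le\exp(e^{2^k}),
$$
because $\log\kappa+2^{k-1}\log2\le2^k$ for $k\ge2$. This is no larger than any integer counted by $\nu_k$.

Now draw a label $J$ with $P(J=j)=q_j$, output one of $D_{J,\pm1}$, and output the empty diagram with the remaining probability. Since $\sum_{j\in\mathcal I_k}q_j=\nu_k$, the bar count is stochastically dominated by $\nu$.

*Proof of Theorem 6(a), lower bound.* Put
$$
\delta=(1-2\alpha)/8,\qquad\beta_j=\delta\epsilon\min\{1,(nq_j)^{-1/2}\}.
$$
For $\vartheta\in\{-1,1\}^{\mathcal I}$, let $J$ be independent of $(X,A)$ and set $D^a=D_{J,Z^a}$. Given $X$ and $J=j$, the signs $Z^0,Z^1$ are independent of $A$, with means $\beta_j\vartheta_jW(X,a)$. These laws belong to $\mathcal P(\nu)$, and
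$$
\psi_\vartheta(r_i,t_0)=\frac\Gamma2\sum_jq_j\beta_j\vartheta_j\Psi_j(i).
$$

Let $d(\vartheta,\vartheta')=\sum_jq_j\beta_j\mathbf 1\{\vartheta_j\ne\vartheta_j'\}$, with maximum value $d_*=\sum_jq_j\beta_j$. Write $\|\cdot\|$ for the supremum norm on $\Theta_\infty$. By (11),
$$
\|\psi_\vartheta-\psi_{\vartheta'}\|\ge\tfrac12\Gamma h\,d(\vartheta,\vartheta').
$$
Given an estimator $\widetilde\psi$, let $\widetilde\vartheta$ minimize $\|\widetilde\psi-\psi_{\vartheta'}\|$ over $\vartheta'$. Then $\|\widetilde\psi-\psi_\vartheta\|\ge\frac14\Gamma h\,d(\widetilde\vartheta,\vartheta)$.

Reveal $(X,A,J,Z^A)$ for every unit. The Kullback–Leibler divergence between signs with means $x$ and $-x$ is at most their chi-squared divergence $4x^2/(1-x^2)$. This is at most $6x^2$ for $|x|\le1/2$. The sample laws for two vectors differing only in $\vartheta_j$ thus have divergence at most $6nq_j\beta_j^2\Gamma\le6\delta^2$. By Pinsker's inequality, their total variation distance is at most $2\delta$.

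Under the uniform prior, each sign is therefore misidentified with probability at least $1/2-\delta$. Hence $E\,d(\widetilde\vartheta,\vartheta)\ge(1/2-\delta)d_*$, and
$$
P\{d(\widetilde\vartheta,\vartheta)\ge\delta d_*\}\ge1/2-2\delta>\alpha .
$$
It follows that $w_n\ge\Gamma h\delta d_*/4$. Finally,
$$
\frac{d_*}{\delta\epsilon}=\min\Big\{q_0,\sqrt{q_0/n}\Big\}+\sum_{k=2}^{k_1}\min\Big\{\nu_k,\sqrt{2^{k-2}\nu_k/n}\Big\}\ge\frac14\sum_{k=0}^{k_1}\min\Big\{\nu_k,\sqrt{2^k\nu_k/n}\Big\}.
$$
Let $k_1\to\infty$ and use $\Gamma\ge4$.

*Proof of Theorem 6(b).* By monotone convergence, $\sqrt n\,S_n(\nu)$ increases to $\sum_k\sqrt{2^k\nu_k}$.

Put $\bar\nu_k=\sum_{m\ge k}\nu_m$. Splitting the integral at the points $s=2^{k/2}$ shows that (2) is equivalent to $\sum_k\sqrt{2^k\bar\nu_k}<\infty$. Moreover,
$$
\sum_k\sqrt{2^k\nu_k}\le\sum_k\sqrt{2^k\bar\nu_k}\le\sum_m\sqrt{\nu_m}\sum_{k\le m}2^{k/2}\le4\sum_m\sqrt{2^m\nu_m}.
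$$
So (2) holds exactly when $\sum_k\sqrt{2^k\nu_k}<\infty$. The claim now follows from (a).

*Proof of Theorem 6(c).* If (2) fails, then
$$
\sum_{k\ge2}\sum_{j\in\mathcal I_k}\sqrt{q_j}=\frac12\sum_{k\ge2}\sqrt{2^k\nu_k}=\infty .
$$
Merge consecutive sets $\mathcal I_k$ into disjoint finite sets $\mathcal G_1,\mathcal G_2,\dots$ with $\sum_{j\in\mathcal G_m}\sqrt{q_j}\ge m$. For $j\in\mathcal G_m$, construct $D_{j,\pm1}$ as above, taking $k_1$ to be the last $k$ used in $\mathcal G_m$.

Draw $J$ with probabilities $q_j$, $j\ge2$, and an independent fair sign $Z$, both independent of $(X,A)$. Set $D^0=D^1=D_{J,Z}$, using the empty diagram with the remaining probability. This law lies in $\mathcal P(\nu)$. It has $\psi=0$ and $\rho_\theta=W\{\Phi_\theta(D)-E\Phi_\theta(D)\}$.

Fix $m$, and restrict $\theta$ to the finitely many points $(r_i,t_0)$ used for $\mathcal G_m$. There $\mathbb G_n\rho$ converges to a centered Gaussian vector with covariance $\Gamma\,\mathrm{Cov}\{\Phi(D)\}$. Conditioning on $J$ shows that this covariance dominates $\frac\Gamma4\sum_{j\in\mathcal G_m}q_j\Psi_j\Psi_j^\top$. The limit is therefore distributed as
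$$
\frac{\sqrt\Gamma}2\sum_{j\in\mathcal G_m}\sqrt{q_j}\,g_j\Psi_j
$$
plus an independent centered Gaussian vector, where the $g_j$ are independent standard normal variables.

By Anderson's inequality, adding the independent vector cannot increase the probability of a symmetric convex set. The portmanteau theorem and (11) then give, for every $x>0$,
$$
\limsup_nP\Big\{\sup_\theta|\mathbb G_n\rho_\theta|\le x\Big\}\le P\Big\{\frac{h\sqrt\Gamma}4\sum_{j\in\mathcal G_m}\sqrt{q_j}\,|g_j|\le x\Big\}.
$$
The sum on the right has mean at least $m\,E|g_1|$ and variance at most one. Letting $m\to\infty$ shows that the left side is zero. ∎

## Appendix C. Scope of the guarantees

| Claim | Scope |
|---|---|
| Path length (Proposition 1) | Deterministic, for every finite diagram with persistence at most $c$. |
| TATE band (Theorem 2) | Asymptotic at a fixed law and simultaneous in $(r,t)$. Requires (U1)–(U3) and the quantile condition. |
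| CTATE band (Corollary 3) | The same, at one covariate value, under a correct finite-dimensional model. |
| Exact half-width (Theorem 5) | First-order asymptotics with a known propensity. The lower bound covers all estimators. |
| Minimax rate (Theorem 6) | Every $n$ and $\nu$, up to constants, with a known propensity. |
| Necessity of (2) | Concerns the class $\mathcal P(\nu)$. A particular law may violate (2) and still admit root-$n$ bands, as in case (ii) of (U1). |
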